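# Signature Bandits with Overlapping Windows: Context Roughness and the Exact Regret Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the signature bandit of Guo, He and Li, every context is a window of one path. We ask what the overlap of these windows costs when each of them spans $L$ rounds. Let the path be a fractional Brownian motion with Hurst index $H\in(1/3,1)$, let the horizon be a fixed multiple of $L$, and draw the reward coefficients from any density. Whenever the best action changes, the optimal regret is $L^{H/(1+2H)+o(1)}$, at every fixed signature depth. The unmodified `DisSigUCB` algorithm attains this rate without knowing $H$, and no policy improves on it even if it is shown the whole path in advance. For Brownian and Ornstein–Uhlenbeck contexts the exponent is $1/4$. It rises to $1/3$ for rewards given by window averages.

## 1 Introduction

**Overlapping windows.** Guo, He and Li [10] study a contextual bandit whose context is the most recent segment of a continuous path. They model rewards as linear functionals of the signature of that segment and propose the algorithm `DisSigUCB`. For exactly linear rewards they prove regret $\tilde O(\sqrt T)$ over $T$ rounds. Their synthetic experiments use windows that do not overlap.

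A learner who decides more often sees nearly the same window many times in a row. The features then trace a continuous curve, and the reward gaps approach zero before they change sign. We ask how this affects the regret of a typical instance.

**Existing work.** For i.i.d. contexts, margin and diversity conditions give logarithmic regret [4, 9]. Every competitive action is then optimal on a fixed fraction of the rounds from the start, so exploitation supplies data on all of them. For arbitrary bounded contexts with a margin condition, the squared-regret bound of [1] gives $\tilde O(T^{1/3})$; we recall the argument in Appendix C.2. Dependent contexts have been treated through mixing [6] and for stochastic-gradient policies [16]. Brownian and smoothly varying rewards are studied in [12, 17], but there the source of the variation is unobserved. We know of no result that determines the regret when observed contexts merge into a rough path.

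*Table 1: Regret in fixed dimension, up to factors $T^{o(1)}$. In the last two rows $T\asymp L$ and the best action changes.*

| Setting | Upper bound | Matching lower bound |
|---|---|---|
| Bounded contexts, worst case [1, 10] | $T^{1/2}$ | minimax |
| Bounded contexts with a margin, from [1] | $T^{1/3}$ | none known to us |
| I.i.d. contexts with margin and diversity [9] | $\log T$ | minimax |
| Overlapping windows, generic rewards (ours) | $T^{H/(1+2H)}$ | typical instances |
| Overlapping windows, window averages (ours) | $T^{1/3}$ | typical instances |

**Our work.** We prove the following.

- For almost every path and almost every choice of coefficients, `DisSigUCB` has regret at most $L^{H/(1+2H)+o(1)}$ (Theorem 4.1). No margin or non-degeneracy assumption is imposed.
- Every policy pays order $L^{\alpha/(1+2\alpha)}$ when an $\alpha$-Hölder reward gap first changes sign (Theorem 5.1). Hence the exponent above is exact (Corollary 5.1).
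- Window averages have the larger exponent $1/3$, whatever the value of $H$ (Corollary 5.2).
- For stationary Ornstein–Uhlenbeck contexts, the regret remains $L^{1/4+o(1)}$ over every horizon polynomial in $L$ (Corollary 5.3).

The cost arises when an action becomes optimal for the first time. Locating its reward to accuracy $\Delta$ beforehand takes $\Delta^{-2}$ plays, at a total cost of at least $1/\Delta$. Missing the change by $\Delta$ wastes about $L\Delta^{1/H}$ rounds, at a total cost of $L\Delta^{1+1/H}$. The two costs balance at $L^{H/(1+2H)}$, so rougher contexts are cheaper.

Most of the work lies in the upper bound, which rests on two facts about sliding-window signatures. First, observations on a short interval determine the reward on a comparable later interval, with almost no loss at any scale. The proof adapts the Norris lemma [15] in the deterministic form of Hairer and Pillai [11]. Second, the non-degenerate record times of a reward gap have box dimension at most $H$. For fractional Brownian motion itself, the corresponding exponent is due to Molchan [14]; see also [3, 5]. We borrow from [3, 14] the combination of a Cameron–Martin shift with the growth of the maximum. Integrating gap-dependent bounds over the parameter, which we do throughout, goes back to [13]; see also [2].

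**Organization of the remainder of the paper.** Section 2 states the problem. Section 3 describes how the signature of a sliding window evolves. Sections 4 and 5 give the upper and lower bounds. Detailed proofs are in Appendices A–C.

**Notations.** In a word $w$, the letter $0$ stands for time and the other letters are spatial. If $w$ has $k$ spatial letters and $n$ zeros, we put $|w|=k+n$ and $\|w\|_\alpha=\alpha k+n$. We also write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. A dyadic scale is an integer power of $2$.

The number $\varepsilon>0$ is always small. A constant $C$ in an exponent depends only on $H$, $N$ and $d$. Other constants may depend on the path, the coefficients and $\varepsilon$, but not on $L$ or on the scale under consideration.

## 2 Problem Formulation

Fix $K\ge2$ actions, a dimension $d\ge1$ and a depth $N\ge1$. We measure time in window lengths, so the context is a path $X:[-1,\infty)\to\mathbb R^d$. Let $S_{s,s'}=(S^w_{s,s'})_{|w|\le N}$ be its signature, the family of iterated integrals of $r\mapsto(r,X_r)$ over $[s,s']$. The pruned feature of [10] is
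$$\bar x(s)=\big(X_s,\ 1,\ (S^w_{s-1,s})_{1\le|w|\le N,\ w\text{ not ending in }0}\big)\in\mathbb R^{d_{\rm Sig}}.$$

Action $a$ has mean reward $f_a(s)=\langle\beta_a,\bar x(s)\rangle$. Its *intercept* $c_a$ is the coefficient of the constant feature. Round $t$ takes place at time $t/L$, so that a window spans $L$ rounds. The learner sees $\bar x_t=\bar x(t/L)$, plays $A_t$ and receives $f_{A_t}(t/L)+\eta_t$. Given the path and the past, $\eta_t$ is centred and 1-sub-Gaussian. This is the model of [10] with zero approximation error, scaled so that the features stay of order one as $L\to\infty$.

The *advantage* of action $a$ and the regret are
$$g_a=f_a-\max_{b\ne a}f_b,\qquad \mathrm{reg}_t=\big(-g_{A_t}(t/L)\big)_+,\qquad R(T)=\sum_{t=1}^T\mathrm{reg}_t .$$
Except in Corollary 5.3, $T=\lfloor\kappa L\rfloor$ for a fixed $\kappa>0$.

Action $a$ *enters* if $g_a(0)<0<\max_{[0,\kappa]}g_a$. Its *entry time* is $\tau_a=\inf\{s\ge0:g_a(s)\ge0\}$. Let $\mathcal S_\kappa$ be the event that some action enters.

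**Assumption 2.1.** There is $H\in(1/3,1)$ such that, on every bounded interval, the law of $X-X_{-1}$ is absolutely continuous with respect to that of a fixed positive multiple of $d$-dimensional fractional Brownian motion with Hurst index $H$.

**Example 2.1.** By Girsanov's theorem, Brownian motion with constant drift and the Ornstein–Uhlenbeck process satisfy Assumption 2.1 with $H=1/2$. So does the logarithm of a geometric Brownian motion.

**The algorithm.** Put $\mathbf M_{a,t}=\lambda\mathbf I+\sum_{t'<t,\,A_{t'}=a}\bar x_{t'}\bar x_{t'}^\top$, and let $\hat\beta_{a,t}$ be the corresponding ridge estimate. `DisSigUCB` plays a maximizer of
$$\langle\hat\beta_{a,t},\bar x_t\rangle+\gamma\,\omega_{a,t},\qquad \omega_{a,t}^2=\bar x_t^\top\mathbf M_{a,t}^{-1}\bar x_t=\sup_{v\ne0}\frac{\langle v,\bar x_t\rangle^2}{v^\top\mathbf M_{a,t}v}.\tag{2.1}$$

Let $B=\max_{t\le T}|\bar x_t|$, and let $\mathcal E$ be the event that $|\langle\hat\beta_{a,t}-\beta_a,\bar x_t\rangle|\le\gamma\omega_{a,t}$ for all $a$ and $t\le T$. By [1, Theorem 2], $\mathcal E$ has probability at least $1-1/T$ once
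$$\gamma\ge\sqrt{2\log(KT)+d_{\rm Sig}\log(1+TB^2/\lambda)}+\sqrt\lambda\max_a|\beta_a| .$$
We fix $\lambda>0$ and allow any $\gamma=T^{o(1)}$ for which $\mathbb P(\mathcal E)\ge1-1/T$ for large $T$. The tuning of [10] with confidence level $1/T$ qualifies, and so does $\gamma=\log T$.

On $\mathcal E$, optimism and the identity $\sum_{t:A_t=a}\log(1+\omega_{a,t}^2)=\log\det(\mathbf M_{a,T+1}/\lambda)$ give
$$\mathrm{reg}_t\le2\gamma\omega_{A_t,t},\qquad\sum_t\mathrm{reg}_t^2\le\Gamma:=4\gamma^2Kd_{\rm Sig}\Big(1+\frac{B^2}\lambda\Big)\log\Big(1+\frac{TB^2}\lambda\Big)=L^{o(1)}.\tag{2.2}$$
Hence, for every $\Delta>0$,
$$\#\{t:\mathrm{reg}_t\ge\Delta\}\le\Gamma/\Delta^2,\qquad\sum_t\mathrm{reg}_t\,\mathbf 1\{\mathrm{reg}_t\ge\Delta\}\le\Gamma/\Delta.\tag{2.3}$$

## 3 Local Representation of the Sliding-Window Signature

A window changes only at its two ends. Put $Z_s=(X_s,X_{s-1})\in\mathbb R^{2d}$, and let $\Phi(s)=(X_s,S_{s-1,s})$ be the unpruned feature. We extend coefficient vectors by zeros, so that $\langle v,\bar x\rangle=\langle v,\Phi\rangle$. Assumption 2.1 is in force in this section and the next.

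**Proposition 3.1 (Expansion).** There are linear maps $D_0,\dots,D_{2d}$, any product of more than $N$ of which vanishes, such that almost surely, for all $s,r\ge0$,
$$\Phi(s+r)=\sum_{|w|\le N}Z^w_{s,r}\,D_w\Phi(s),\qquad D_w=D_{w_1}\cdots D_{w_{|w|}}.\tag{3.1}$$
The sum is over words in $\{0,\dots,2d\}$. The scalar coefficients satisfy $Z^\emptyset_{s,r}=1$, $Z^0_{s,r}=r$ and $(Z^i_{s,r})_{i\ge1}=Z_{s+r}-Z_s$. For every $\alpha<H$, $|Z^w_{s,r}|\le Cr^{\|w\|_\alpha}$ on bounded sets.

In particular $\Phi$ is locally $\alpha$-Hölder for every $\alpha<H$. We call $\nabla f_a(s)=(\langle\beta_a,D_i\Phi(s)\rangle)_{i=1}^{2d}$ the *edge gradient* of $f_a$.

Over a short interval, the Gram matrix of the features is very badly conditioned. The next result shows that this does not harm prediction at nearby times.

**Proposition 3.2 (Extrapolation).** Almost surely, the following hold.

(i) Fix $\kappa$ and $\varepsilon$. For all sufficiently small $\ell$, every $J=[s_0,s_0+\ell]\subset[0,\kappa]$ and every vector $v$, there is an interval $J'\subset J$ with
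$$|J'|\ge\ell^{1+C\varepsilon},\qquad\min_{J'}|\langle v,\bar x\rangle|\ge\ell^{C\varepsilon}\max_{[s_0,\,s_0+\ell^{1-\varepsilon}]}|\langle v,\bar x\rangle| .$$

(ii) If $\langle v,\bar x\rangle$ vanishes on an interval of positive length, it vanishes on $[0,\infty)$.

Both propositions are proved in Appendix A.

## 4 Regret Analysis of `DisSigUCB`

**Theorem 4.1 (Regret of `DisSigUCB`).** For almost every path, Lebesgue-almost every $(\beta_1,\dots,\beta_K)$ and every $\varepsilon>0$, the following holds for all large $L$. With probability at least $1-1/T$ over the reward noise,
$$R(T)\le L^{\frac H{1+2H}+\varepsilon},$$
and $R(T)\le L^\varepsilon$ if no action enters.

**Remark 4.1.** Since $R(T)\le CT$, the same bounds hold in expectation over the noise. The exceptional set of coefficients cannot be removed, by Corollary 5.2.

The proof has three steps. We show that an entry is never degenerate, and that non-degenerate record times are sparse. We then deduce how the advantage behaves around the entry time. Finally, Proposition 3.2 turns this behaviour into bounds on the confidence width. The lemmas are proved in Appendix B.

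Fix an action $a$. Call a time $s$ *$\delta$-steep* if there is a unit vector $\xi\in\mathbb R^{2d}$ such that
$$\langle\nabla(f_a-f_b)(s),\xi\rangle\ge\delta\quad\text{for every }b\ne a\text{ with }(f_a-f_b)(s)\le g_a(s)+\delta.\tag{4.1}$$
Let $\mathcal R_\delta$ be the set of $\delta$-steep times $s\in[0,\kappa]$ with $g_a(s)=\max_{[0,s]}g_a$. This set does not depend on the intercept $c_a$.

**Lemma 4.1 (Ties are steep).** For almost every path and almost every $\beta$, each zero of $g_a$ is $\delta$-steep for some $\delta>0$.

**Lemma 4.2 (Records are sparse).** Fix $\beta$, $\delta$ and $\varepsilon$. Almost surely, for all small dyadic $u$, at most $u^{-H-\varepsilon}$ of the blocks $[ju,(j+1)u]$ meet $\mathcal R_\delta$.

**Lemma 4.3 (Behaviour at entry).** For almost every path, almost every $\beta$ and every $\varepsilon$, the following hold. If $a$ enters at time $\tau$, then for all small dyadic $u$ and all $\sigma\in(0,1]$:

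(a) $g_a\le-u^{H+\varepsilon}$ on $[0,\tau-u]$;

(b) $\max_{[\tau,\tau+u]}g_a\ge u^{H+\varepsilon}$;

(c) $|\{s\in[\tau,\tau+u]:|g_a(s)|\le\sigma\}|\le2\sigma^{1-\varepsilon}u^{1-H-\varepsilon}$.

Whether or not $a$ enters,

(d) $|\{s\in[0,\kappa]:|g_a(s)|\le\sigma\}|\le C\sigma^{1-\varepsilon}$ for all $\sigma\in(0,1]$.

**Proof of Theorem 4.1.** Work on $\mathcal E$. Let $R_a$ be the regret of the rounds in which $a$ is played, and put $u_0=L^{-1/(1+2H)}$. Write $\lesssim$ for an inequality up to a factor $L^{C\varepsilon}$. It suffices to show that $R_a\lesssim u_0^{-H}$.

Outside a null set of intercepts, neither $g_a(0)$ nor $\max_{[0,\kappa]}g_a$ is zero. If the maximum is negative, (2.3) gives $R_a\le C\Gamma$. When no action enters, this applies to all actions but one, and that one is always optimal. This proves the last assertion.

Now suppose that $a$ enters at $\tau$. Fix a small dyadic $u_1$. Let $u_*$ be the smallest dyadic scale above $u_0L^{C_*\varepsilon}$, where $C_*$ is chosen below.

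*Rounds up to time $\tau+u_*$.* By (2.3), the rounds with $\mathrm{reg}_t\ge u_*^{H+\varepsilon}$ contribute at most $\Gamma u_*^{-H-\varepsilon}\lesssim u_0^{-H}$. By Lemma 4.3(a), these include all plays of $a$ before $\tau-u_*$. The other rounds in $[\tau-u_*,\tau+u_*]$ contribute at most
$$(2Lu_*+1)u_*^{H+\varepsilon}\lesssim Lu_0^{1+H}=u_0^{-H}.$$

*Rounds in $(\tau+u,\tau+2u]$, for dyadic $u\in[u_*,u_1]$.* Recall that $g_a(\tau)=0$ and that $g_a$ is $(H-\varepsilon)$-Hölder. By Lemma 4.3(b), there is therefore an interval $J\subset[\tau,\tau+u]$ of length $\ell=u^{1+7\varepsilon}$ on which $g_a\ge u^{H+\varepsilon}/2$.

Since $\ell^{1-8\varepsilon}\ge2u$, Proposition 3.2(i), applied with $8\varepsilon$, gives for every $v$ an interval $J'\subset J$ with
$$|J'|\ge u^{1+C\varepsilon},\qquad\min_{J'}|\langle v,\bar x\rangle|\ge u^{C\varepsilon}\max_{[\tau+u,\tau+2u]}|\langle v,\bar x\rangle|.$$
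The interval $J'$ contains at least $Lu^{1+C\varepsilon}-1$ rounds. By (2.3), an action other than $a$ is played in at most $4\Gamma u^{-2H-2\varepsilon}$ of them. Moreover,
$$Lu^{1+2H}=(u/u_0)^{1+2H}\ge L^{C_*\varepsilon}.$$
So if $C_*$ is large enough, $a$ is played in at least half of the rounds in $J'$. Since $v$ was arbitrary, (2.1) gives $\omega_{a,t}^2\lesssim1/(Lu)$ throughout $(\tau+u,\tau+2u]$.

By (2.2), a suboptimal play of $a$ in this period has $|g_a(t/L)|\le\sigma:=L^{C\varepsilon}(Lu)^{-1/2}$. Then $|g_a|\le\sigma+L^{-H+\varepsilon}$ on all of $[(t-1)/L,t/L]$. By Lemma 4.3(c), the regret of these plays is
$$\lesssim\sigma\cdot L(\sigma+L^{-H})u^{1-H}\lesssim u^{-H}+(Lu)^{1/2-H}.$$
We have $1\le Lu\le L$, and $\frac12-H<\frac H{1+2H}$ for $H>\frac13$. Both terms are therefore at most $u_0^{-H}$. There are $O(\log L)$ scales $u$.

*Rounds after $\tau+2u_1$.* Choose a fixed interval $J_1\subset[\tau,\tau+u_1]$ on which $g_a\ge c>0$. By Proposition 3.2(ii), $\int_{J_1}\bar x\bar x^\top$ is positive definite on $\mathcal V=\operatorname{span}\{\bar x(s):s\ge0\}$. By (2.3), $a$ is played in all but $\Gamma/c^2$ of the rounds in $J_1$.

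Convergence of Riemann sums now gives $\mathbf M_{a,t}\succeq c'L\,\mathbf I$ on $\mathcal V$, so $\omega_{a,t}^2\le C/L$. Arguing as before with Lemma 4.3(d), the remaining plays of $a$ cost $\lesssim1+L^{1/2-H}$.

Finally, suppose $g_a(0)>0$. Then $a$ is optimal on an initial interval $J_1$, and the last argument alone bounds $R_a$. ∎

## 5 Lower Bound and Exact Exponents

In this section the noise is i.i.d. standard Gaussian. The lower bound uses only Hölder continuity.

**Theorem 5.1 (Cost of an entry).** Fix a path, an action $a$ and all coefficients except $c_a$. Suppose that $|g_a(s)-g_a(s')|\le A|s-s'|^\alpha$ on $[0,\kappa]$, with $\alpha\in(0,1]$. Let $I$ be the bounded interval of values of $c_a$ for which $a$ enters, and put $\Delta=L^{-\alpha/(1+2\alpha)}$. If $\Delta^2\le\theta\le A^{-1/\alpha}/5$, then every policy satisfies
$$\int_I\mathbb P_{c_a}\Big(R(T)\le\theta L^{\frac\alpha{1+2\alpha}}\Big)\,dc_a\le6\Delta+3|I|\sqrt\theta .$$
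The policy may know the whole path and every coefficient except $c_a$.

This theorem and the corollaries below are proved in Appendix C.

**Corollary 5.1 (Exact exponent).** Let Assumption 2.1 hold, and draw $\beta$ from any density, independently of $X$. For every sequence of policies and every $\varepsilon>0$,
$$\mathbb P\big(\mathcal S_\kappa\text{ holds and }R(T)\le L^{\frac H{1+2H}-\varepsilon}\big)\to0 .$$
For `DisSigUCB`,
$$\frac{\log(1+R(T))}{\log L}\ \xrightarrow{\ \mathbb P\ }\ \frac H{1+2H}\,\mathbf 1_{\mathcal S_\kappa}.$$

The event $\mathcal S_\kappa$ has positive probability if the density is positive everywhere.

**Corollary 5.2 (Window averages).** Let $N\ge2$ and $f_a(s)=c_a+\langle v_a,\int_{s-1}^sX_r\,dr\rangle$, where the $v_a$ are fixed and $(c_1,\dots,c_K)$ has a density and is independent of $X$. Then Corollary 5.1 holds with $1/3$ in place of $H/(1+2H)$.

Up to the intercepts, these are the linear rewards in the experiments of [10]. With overlapping windows they are strictly harder than generic nonlinear signature rewards.

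**Corollary 5.3 (Long horizons).** Let $X$ be a stationary Ornstein–Uhlenbeck process, and draw $\beta$ as in Corollary 5.1. Suppose $T/L\to\infty$ and $T\le L^q$ for a fixed $q$. Then Corollary 5.1 holds with exponent $1/4$ and with $\bigcup_\kappa\mathcal S_\kappa$ in place of $\mathcal S_\kappa$.

**Remark 5.1 (The cost is due to bandit feedback).** Suppose all $K$ rewards are observed in every round. The confidence width $\omega_t$ is then the same for all actions and does not depend on $\beta$. With high probability, the greedy ridge policy has regret at most $\sum_{a,t}|g_a(t/L)|\,\mathbf 1\{|g_a(t/L)|\le2\gamma\omega_t\}$. For each $a$, the integral over $c_a$ equals $4\gamma^2\sum_t\omega_t^2\le\Gamma$. So the full-information regret is $L^{o(1)}$ in probability.

## 6 Conclusion

With overlapping windows, the polynomial part of the regret is paid around at most $K-1$ entry times. Its exponent depends on the roughness of the reward gap and not on the signature dimension, and `DisSigUCB` adapts to that roughness.

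Our results hold for fixed $K$, $d$ and $N$, assume exactly linear rewards, and leave factors $L^{o(1)}$ undetermined. We have not treated $H\le1/3$. That range is of interest because the formula $H/(1+2H)$ tends to the i.i.d. exponent $0$ as $H\to0$.

## A Detailed Proofs in Section 3

The propositions and lemmas are almost-sure statements about bounded pieces of the path. Adding a constant to $X$ amounts to a measure-preserving linear change of the coefficients. So in Appendices A and B we may take $X$ to be a multiple of fractional Brownian motion with $X_{-2}=0$. We use two standard facts.

**(F1)** Almost surely, the signatures of the dyadic piecewise linear interpolations converge locally uniformly [7; 8, Chapters 9 and 15]. The limit $S_{s,s'}$ depends only on the increments in $[s,s']$ and satisfies Chen's identity $S_{s,s'}\otimes S_{s',s''}=S_{s,s''}$. For $\alpha<H$, on each bounded interval,
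$$|S^w_{s,s'}|\le A|s'-s|^{\|w\|_\alpha},\qquad1\le|w|\le N,$$
where $A$ has finite moments of all orders. On dyadic intervals this bound follows from scaling and Gaussian moment bounds. Chen's identity extends it to all intervals.

**(F2)** Fix $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$. For $p\ge0$, $h\le1/4$ and a unit vector $\xi=(\xi',\xi'')\in\mathbb R^{2d}$, put
$$\chi_{p,h,\xi}(s)=h^H\Big(\xi'\,\psi\big(\tfrac{s-p}h\big)+\xi''\,\psi\big(\tfrac{s-p+1}h\big)\Big).$$
The Cameron–Martin norms of these bumps are uniformly bounded. Indeed, the squared norm is a multiple of $\int|z|^{1+2H}|\hat\chi(z)|^2dz$, which is invariant under translations and under $\psi\mapsto h^H\psi(\cdot/h)$.

### A.1 Proof of Proposition 3.1

On pairs $(x,\mathbf s)$ consisting of a vector and a truncated tensor, define for $0\le i\le d$
$$P_i(x,\mathbf s)=(\mathbf 1_{i\ne0}\,\mathbf s^\emptyset e_i,\ \mathbf s\otimes e_i),\qquad Q_i(x,\mathbf s)=(0,\ -e_i\otimes\mathbf s).$$
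Every $P_i$ commutes with every $Q_j$, and products of more than $N$ of these maps vanish. Set $D_0=P_0+Q_0$, and $D_i=P_i$, $D_{d+i}=Q_i$ for $1\le i\le d$.

For a family $V=(V_0,\dots,V_d)$ and a signature $S$, write $V(S)=\sum_wS^wV_{w_{|w|}}\cdots V_{w_1}$. For a piecewise linear path, this is the terminal value of the solution of $dU=V_0U\,dr+\sum_{i\ge1}V_iU\,dX^i$ started at the identity.

Take $S=S_{s,s+r}$ and $S'=S_{s-1,s-1+r}$. The map $P(S)$ multiplies by $S$ on the right and updates the level $X_s$. The map $Q(S')$ multiplies by $(S')^{-1}$ on the left. By Chen's identity, $\Phi(s+r)=P(S)Q(S')\Phi(s)$.

Let $\tilde P$ and $\tilde Q$ be the families $P$ and $Q$ with the zeroth member replaced by $D_0$. By commutation, $\tilde P(S)=P(S)e^{rQ_0}$ and $\tilde Q(S')=e^{rP_0}Q(S')$ for piecewise linear paths, and hence in the limit. Therefore
$$\Phi(s+r)=\tilde P(S)\,e^{-rD_0}\,\tilde Q(S')\,\Phi(s).$$
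Multiplying out gives (3.1). The coefficient of $D_0$ is $r-r+r=r$, and the bounds follow from (F1). ∎

### A.2 Proof of Proposition 3.2

*Step 1: the window ends move in every direction.* We claim that almost surely, for all small $r$, all $s\le\kappa$ and all unit $\xi$,
$$\max_{0\le r'\le r}|\langle\xi,Z_{s+r'}-Z_s\rangle|\ge r^{H+\varepsilon}.\tag{A.1}$$

Fix $s$ and $\xi$, and let $k=\lfloor r^{-\varepsilon/2}\rfloor$ and $h=r/k$. For $1\le j\le k$, let $F$ be the error of the best linear prediction of $\langle\xi,Z_{s+jh}\rangle$ from $Z_s,\dots,Z_{s+(j-1)h}$. As a linear functional of the path, $F$ takes the value $h^H$ on $\chi_{s+jh,h,\xi}$. By (F2) and the Cauchy–Schwarz inequality, $\operatorname{Var}F\ge ch^{2H}$.

Successive conditioning now gives
$$\mathbb P\Big(\max_{j\le k}|\langle\xi,Z_{s+jh}-Z_s\rangle|\le8r^{H+\varepsilon}\Big)\le(Cr^\varepsilon k^H)^k\le2^{-k}.$$
Take a union bound over nets in $s$ and $\xi$ of size polynomial in $1/r$. The Borel–Cantelli lemma along dyadic $r$, together with Hölder continuity, proves (A.1).

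*Step 2: normalization.* Put $\alpha=H-\varepsilon$ and $y_w(s)=\ell^{\|w\|_\alpha}\langle v,D_w\Phi(s)\rangle$. By (3.1),
$$y_w(s+r)=\sum_{w'}\ell^{-\|w'\|_\alpha}Z^{w'}_{s,r}\,y_{ww'}(s).\tag{A.2}$$
If all $y_w(s_0)$ vanish, then $y_\emptyset$ vanishes after $s_0$ and (i) is trivial. Otherwise scale $v$ so that $\max_w|y_w(s_0)|=1$. Then (A.2) gives $|y_w|\le C$ on $J$ for every $w$, and
$$|y_\emptyset|\le C\ell^{-N\varepsilon}\quad\text{on }[s_0,s_0+\ell^{1-\varepsilon}].\tag{A.3}$$

*Step 3: a small function has small derivatives.* Write $J_\rho=[s_0,s_0+\rho\ell]$ for $\rho\le1$. Take $s\in J_{\rho/2}$ and $0<h\le\rho/2$.

Let $m_w=\max_{J_\rho}|y_w|$ and $\mu=\min(2\alpha,1)$. In (A.2), every nonempty word $w'$ other than a single spatial letter has weight at least $\mu$. Applying (A.1) with $r=h\ell$ in the direction of $(y_{wi}(s))_{i\ge1}$ gives
$$\ell^{2\varepsilon}h^{H+\varepsilon}|y_{wi}(s)|\le2m_w+Ch^\mu,\qquad i\ge1 .$$
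Choose $h=c\,m_w^{1/\mu}$, or let $h\to0$ if $m_w=0$. Since $H<\min(2H,1)$, there is $\vartheta>0$, depending only on $H$, such that
$$\max_{J_{\rho/2}}|y_{wi}|\le C\ell^{-2\varepsilon}m_w^\vartheta,\qquad i\ge1.\tag{A.4}$$

Next let $m'_w$ be the maximum on $J_\rho$ of $|y_{ww'}|$ over all words $w'$ without zeros, including the empty word. Every remaining word other than $0$ has weight at least $1+\alpha$. So (A.2) gives $h|y_{w0}(s)|\le Cm_w'+Ch^{1+\alpha}$. With $h=c\sqrt{m'_w}$ and $\alpha>1/3$, this yields
$$\max_{J_{\rho/2}}|y_{w0}|\le C(m'_w)^{1/6}.\tag{A.5}$$

*Step 4: conclusion.* Let $m=\max_J|y_\emptyset|$. Apply (A.4) and (A.5) by induction, first on the number of zeros in a word and then on its length. After boundedly many steps we obtain $|y_w(s_0)|\le C\ell^{-C\varepsilon}m^{1/C}$ for all $w$. By the normalization, $m\ge\ell^{C\varepsilon}$ for small $\ell$.

By (A.2), $|y_\emptyset(s+h\ell)-y_\emptyset(s)|\le Ch^\alpha$ within $J$. Hence $|y_\emptyset|\ge m/2$ on a subinterval of length $\ell^{1+C\varepsilon}$. Together with (A.3), this proves (i).

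If $\langle v,\bar x\rangle$ vanishes on a short interval $J$, the same argument forces $\langle v,D_w\Phi(s_0)\rangle=0$ for all $w$. The operator in (3.1) is unipotent, so it and its inverse are both polynomials in the $D_i$. Thus $\langle v,\Phi(s)\rangle=0$ for all $s\ge0$, which proves (ii). ∎

## B Detailed Proofs in Section 4

### B.1 Proof of Lemma 4.1

Fix a path for which $\Phi$ is $\alpha$-Hölder with $\alpha>1/3$. Let $s$ be a zero of $g_a$, and let $\mathcal B$ be the set of actions $b\ne a$ with $f_b(s)=f_a(s)$. By separation of convex sets, $s$ is steep unless some probability vector $\pi$ on $\mathcal B$ satisfies
$$\nabla f_a(s)=\sum_{b\in\mathcal B}\pi_b\nabla f_b(s),\qquad f_b(s)=f_a(s)\quad(b\in\mathcal B).\tag{B.1}$$

Let $\mathbf p,\mathbf q\in\mathbb R^d$ be the coefficients in $\beta_a$ of $X_s$ and of the first-level spatial signature. They contribute $(\mathbf p+\mathbf q,-\mathbf q)$ to $\nabla f_a$. Intercepts do not affect edge gradients.

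Fix $\mathcal B$, with $j$ elements, and fix all coefficients except $\mathbf p$, $\mathbf q$ and $(c_b)_{b\in\mathcal B}$. Then (B.1) determines these $2d+j$ numbers as a function of $(s,\pi)$. This function is $\alpha$-Hölder in $s$ and Lipschitz in $\pi$. For bounded $s$, its image is covered by $O(r^{-1/\alpha-(j-1)})$ balls of radius $r$. Since $1/\alpha<3\le2d+1$, the image is a null set. Fubini's theorem finishes the proof. ∎

### B.2 Proof of Lemma 4.2

The idea is that a bump of bounded Cameron–Martin norm turns a steep record into a definite increase of the maximum, and such increases cannot occur often.

*Setup.* Put $\alpha=H-\varepsilon$. Call a path *tame* if the bound in (F1) holds on $[-2,\kappa+2]$ with $A=u^{-\varepsilon}$. The probability that $X$ is not tame is smaller than any power of $u$. On a tame path, $\Phi$ and its $\alpha$-Hölder constant are at most $u^{-C\varepsilon}$. So $g_a$ oscillates by at most $u^{H-C_1\varepsilon}$ on each block.

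Define $h$ and $\Delta$ by $\Delta=h^H=u^{H-(C_1+1)\varepsilon}$. Let $\Xi$ be a net of the unit sphere with at most $u^{-C\varepsilon}$ points. Take it so fine that, on tame paths, rounding $\xi$ to $\Xi$ changes the inner products in (4.1) by at most $\delta/4$.

Consider a block $[p-u,p]$ with $p\ge h$; only $u^{-C\varepsilon}$ blocks are excluded. For $\xi\in\Xi$, let $E_{p,\xi}$ be the set of tame paths for which the block contains some $s\in\mathcal R_\delta$ with a direction in (4.1) that rounds to $\xi$. Put $p_0=\lfloor4(p-h)\rfloor/4$ and
$$E'_p=\Big\{g_a(p)\ge\max_{[p_0,\,p-h]}g_a+\delta\Delta/4\Big\}.$$

*Claim.* If $X\in E_{p,\xi}$ and $\tilde X=X+\chi_{p,h,\xi}$ is tame, then $\tilde X\in E'_p$.

For $r\in[p_0,p-h]$, the window $[r-1,r]$ contains the whole bump at $p-1$ and misses the bump at $p$. In Chen's identity, only the factor over $[p-1-h,p-1+h]$ changes. Its first level is unchanged, and its higher levels are $O(u^{-\varepsilon}h^{2\alpha})$ for both paths. Hence
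$$|\tilde\Phi(r)-\Phi(r)|\le u^{-C\varepsilon}h^{2\alpha}=o(\Delta).$$

At time $p$, only the factors over $[p-1,p-1+h]$ and $[p-h,p]$ change. Their first levels change by $-\Delta\xi''$ and $\Delta\xi'$, and the level $X_p$ changes by $\Delta\xi'$. The same estimate gives
$$\tilde\Phi(p)-\Phi(p)=\Delta\sum_{i\ge1}\xi_iD_i\Phi(p)+o(\Delta).$$

For the actions $b$ appearing in (4.1), the value $(f_a-f_b)(p)$ therefore increases by at least $\delta\Delta/2$. For the other actions, it exceeds $g_a(p)$ by $\delta-o(1)$ and changes by $o(1)$. Thus $\tilde g_a(p)\ge g_a(p)+\delta\Delta/2$. Since the block contains a record time, $g_a(p)\ge\max_{[0,p]}g_a-o(\Delta)$. The claim follows.

*Counting.* By (F2), the Cameron–Martin formula and Hölder's inequality, $\mathbb P(\tilde X\in E)\le C\,\mathbb P(X\in E)^{1-\varepsilon}$ for every event $E$. Apply this to $E'_p$ and to the event of not being tame. We obtain
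$$\mathbb P(E_{p,\xi})\le Cu^{-2\varepsilon}\,\mathbb P(E'_p)+Cu^{3/2}.$$

Consider grid points $p$ that share the same $p_0$, are at least $h$ apart, and satisfy $E_p'$. Along them, $g_a(p)$ increases by at least $\delta\Delta/4$ at each step. Therefore
$$\sum_p\mathbf 1_{E'_p}\le C\,\frac hu\Big(1+\frac{\max_{[0,\kappa+1]}|g_a|}\Delta\Big),$$
and the right side has expectation at most $u^{-H-C\varepsilon}$.

Summing over $p$ and $\xi$, the expected number of blocks meeting $\mathcal R_\delta$ is at most $u^{-H-C\varepsilon}$. Markov's inequality and the Borel–Cantelli lemma give the result, after renaming $\varepsilon$. ∎

### B.3 Proof of Lemma 4.3

By Fubini's theorem, we may fix the path and all coefficients except $c_a$ so that Lemma 4.2 holds for all rational $\delta$ and $\varepsilon$. Write $g_a=G-y$ with $y=-c_a$. Let $G^*(s)=\max_{[0,s]}G$, and let $\tau(y)$ be the first time $G$ reaches $y$. By Lemma 4.1, almost every level $y$ at which $a$ enters lies in
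$$\mathcal Y_\delta=\{y>G(0):\tau(y)\in\mathcal R_\delta\}$$
for some rational $\delta$. Fix $\delta$. For small dyadic $u$, at most $u^{-H-\varepsilon/2}$ blocks meet $\mathcal R_\delta$. Call these blocks *marked*.

*Parts (a) and (b).* The levels within $u^{H+\varepsilon}$ of the value of $G^*$ at an endpoint of a marked block form a set of measure at most $4u^{\varepsilon/2}$. These measures are summable, so almost every $y$ avoids these sets for all small dyadic $u$.

For such a $y\in\mathcal Y_\delta$, let $[p-u,p]$ be a marked block containing $\tau(y)$. Then
$$G^*(\tau(y)-u)\le G^*(p-u)\le y-u^{H+\varepsilon},\qquad G^*(\tau(y)+u)\ge G^*(p)\ge y+u^{H+\varepsilon}.$$
These are (a) and (b).

*Part (c).* For $y\in\mathcal Y_\delta$, the interval $[\tau(y),\tau(y)+u]$ lies in the union of the marked blocks and their right neighbours. This union does not depend on $y$. Hence
$$\int_{\mathcal Y_\delta}\big|\{s\in[\tau(y),\tau(y)+u]:|G(s)-y|\le\sigma\}\big|\,dy\le4\sigma u^{1-H-\varepsilon/2}.$$
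The integrand exceeds $\sigma^{1-\varepsilon}u^{1-H-\varepsilon}$ on a set of measure at most $4\sigma^\varepsilon u^{\varepsilon/2}$. This is summable over dyadic $\sigma\le1$ and $u\le1$. The Borel–Cantelli lemma and monotonicity in $\sigma$ give (c).

*Part (d).* The same argument applies, starting from $\int|\{s\in[0,\kappa]:|G(s)-y|\le\sigma\}|\,dy=2\sigma\kappa$. ∎

## C Detailed Proofs in Section 5

### C.1 Proof of Theorem 5.1

Use $G$, $G^*$, $y$ and $\tau(y)$ as in Appendix B.3. The action enters exactly when $y\in I'=(G(0),G^*(\kappa))$, an interval of length $|I|$. Let $m=\lfloor\theta/\Delta^2\rfloor+1$, so that $m\le2\theta/\Delta^2$. Let $\nu$ be the time of the $m$-th play of $a$, or $\kappa$ if there is none. Put $\hat y=G^*(\nu)$.

Suppose that $G(0)<y<G^*(\kappa)-2\Delta$ and $R(T)\le\theta/\Delta$. Then fewer than $m$ rounds have regret at least $\Delta$. We show that $|\hat y-y|\le2\Delta$.

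Let $s^*=\tau(y+2\Delta)$ and $\ell=(\Delta/A)^{1/\alpha}$. Hölder continuity gives $s^*>\ell$ and $g_a\ge\Delta$ on $[s^*-\ell,s^*]$. The number of rounds in this interval is at least
$$L\ell-1=A^{-1/\alpha}\Delta^{-2}-1\ge2m .$$
So $a$ is played at least $m$ times in it. Therefore $\nu\le s^*$ and $\hat y\le y+2\Delta$. On the other hand, if $\hat y<y-\Delta$, then each of the first $m$ plays of $a$ has regret greater than $\Delta$, which is impossible.

We may attach the noise to the successive plays of each action. Then $\hat y$ depends on $y$ only through at most $m$ independent $\mathcal N(y,1)$ observations. Their mean is sufficient. Write its density as $\varphi_m(z-y)$, where $\max\varphi_m=\sqrt{m/2\pi}$. For any estimator based on these observations,
$$\int_{I'}\mathbb P_y(|\hat y-y|\le2\Delta)\,dy\le4\Delta\int_{\mathbb R}\sup_{y\in I'}\varphi_m(z-y)\,dz=4\Delta\Big(1+|I|\sqrt{\frac m{2\pi}}\Big)\le4\Delta+3|I|\sqrt\theta .$$
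The excluded levels near $G^*(\kappa)$ add at most $2\Delta$. ∎

### C.2 Proofs of the corollaries

In each case, $c_a$ has a conditional density given the path and the other coefficients. So a set of intercepts whose Lebesgue measure tends to zero has probability tending to zero. By Markov's inequality, a nonnegative quantity whose integral over $c_a$ is at most $b_L$ is then $O_{\mathbb P}(b_L)$.

**Corollary 5.1.** For the lower bound, apply Theorem 5.1 to each action, with $\alpha<H$ close to $H$ and $\theta=L^{-\varepsilon/2}$, and use dominated convergence. Theorem 4.1 gives the upper bound. ∎

**Corollary 5.2.** These rewards are linear in $\bar x$, because $\int_{s-1}^sX^i_r\,dr=X^i_s-S^{0i}_{s-1,s}$. They are Lipschitz in $s$, so Theorem 5.1 applies with $\alpha=1$.

For the upper bound, (2.3) gives, for any bounded sequence of contexts,
$$R(T)\le\Gamma/\Delta+\Delta\sum_a\#\{t\le T:|g_a(t/L)|\le\Delta\}.$$
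Each count has integral $2\Delta T$ over $c_a$. Taking $\Delta=T^{-1/3}$ gives $R(T)\le T^{1/3+o(1)}$ in probability. If no action enters, then $R(T)\le C\Gamma$, as in the proof of Theorem 4.1. ∎

**Corollary 5.3.** The lower bound follows from Corollary 5.1, because regret is nondecreasing in the horizon.

For the upper bound, the variables $\max_{[j,j+1]}|\bar x|$ are identically distributed and have all moments. So $B=L^{o(1)}$ and $\Gamma=L^{o(1)}$ almost surely. The proof of Theorem 4.1 then bounds the regret up to any fixed time. An action with $\sup_{s\ge0}g_a(s)<0$ costs at most $C\Gamma$ in total, and almost surely this supremum is not zero.

By stationarity and continuity, it remains to treat actions with $\mathbb P(g_a(0)>0\mid\beta)>0$. By ergodicity, $\mathcal V$ is almost surely the range of $\mathbb E[\bar x(0)\bar x(0)^\top]$. By Proposition 3.2(ii) and compactness, there is $c>0$ for which the following has positive probability: for every unit $v\in\mathcal V$, the interval $[0,1]$ contains an interval of length $c$ on which $g_a\ge c$ and $|\langle v,\bar x\rangle|\ge c$.

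By the ergodic theorem, a positive fraction of the intervals $[j,j+1]$ have this property. With (2.3), this gives $\mathbf M_{a,t}\succeq c'Lu\,\mathbf I$ on $\mathcal V$ during $(u,2u]$, for all dyadic $u$ beyond a threshold that does not depend on $L$. In that period, a play of $a$ has regret at most $\sigma_u=L^\varepsilon(Lu)^{-1/2}$.

The regret of $a$ after the threshold is therefore at most
$$\sum_{1\le u\le T/L,\ u\text{ dyadic}}\sigma_u\,\#\{t\le2Lu:|g_a(t/L)|\le\sigma_u\}.$$
Its integral over $c_a$ is at most $\sum_u4Lu\sigma_u^2=O(L^{2\varepsilon}\log L)$. Since $\varepsilon$ is arbitrary, this part of the regret is $L^{o(1)}$ in probability. ∎
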